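# The Total Variation EM Algorithm without a Line Search

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positron Emission Tomography, EM Algorithm, Total Variation, Periodic Orbit

**AMS classifications:** 62, 65, 90

## Abstract

The semi-implicit EM algorithm of Jonsson, Huang and Chan fits a Poisson model penalized by smoothed total variation. It is run with unit steps, but its convergence theorem assumes an exact line search. We show that a step length given by a closed formula yields convergence for every regularization weight $\alpha$ and equals one from some iteration on. Unit steps alone converge from every positive start if $(2+\sqrt2)\alpha h<1$, where $h$ is the pixel size. In both cases the objective error is $O(k^{-2})$, with a problem-dependent constant, and it decays geometrically exactly when strict complementarity holds. Some restriction on unit steps is necessary. For large $\alpha$ we construct an artificial detection matrix, counts and a smoothing parameter for which the iterates cycle.

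## 1 Introduction

In positron emission tomography (PET) an image is recovered from Poisson distributed counts, and a total variation (TV) penalty is a common way to control the noise. Jonsson, Huang and Chan [7] combined the EM algorithm [14] with a lagged diffusivity treatment [15] of smoothed TV. Each iteration solves one five-banded linear system. Unlike the one-step-late method [6], the scheme keeps the image positive for every regularization weight $\alpha$. Section 3 of [7] announces convergence for every $\alpha$, and the simulations use unit steps. The main theorem [7, Theorem 5.4], however, concerns a modification with an exact line search, and it gives no rate.

Our objective is to remove the line search. For the model of [7], with a positive smoothing parameter $\beta$ and a positive initial image, we prove the following.

- A step length given by a closed formula yields convergence for every $\alpha$. It equals one after finitely many iterations.
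- Unit steps converge if $(2+\sqrt2)\alpha h<1$, where $h$ is the pixel size. This condition does not involve the data, the detection matrix or $\beta$. For every $\alpha$, unit steps converge from starts close enough to the minimizer.
- In all these cases, and with the exact line search, the objective error is $O(k^{-2})$. The decay is geometric under strict complementarity. Otherwise the exponent 2 cannot be increased.
- For large $\alpha$ on a suitable grid, there are problems on which unit steps cycle. The detection matrix in this example is artificial.

Several other convergent methods have appeared since [7]. The forward-backward EM-TV method [13] solves a weighted TV denoising problem at each step and is analyzed under a damping condition. Scaled gradient projection [16] uses a line search. The Bregman method of [3] uses a step inversely proportional to the total count. The methods of [9, 10] take full EM steps followed by a nonlinear denoising problem, and [10] obtains an $O(1/k)$ objective rate with convex penalties. Several of these works cover $\beta=0$, which we do not, and our rate constants depend on the problem, including $\beta$. For quadratic data terms, lagged diffusivity decreases the energy without any step restriction [4, 2]. Our example shows that the Poisson scheme lacks this property. We know of no earlier global convergence proof or counterexample for its unit-step form.

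The main new estimate, Lemma 5.1, bounds the change in the projections by the quadratic form of the matrix being inverted. It comes from the classical ground state, or Picone, identity; see [5]. The passage from descent to convergence follows Lange [8] and [7]. The rates use a Łojasiewicz-type inequality as in [1], with exponents familiar from square parametrizations [12].

Section 2 sets up the model and Section 3 gives the step rule. The periodic orbit is constructed in Section 4. Section 5, which is independent of Section 4, ends with the convergence result, Theorem 5.4.

**Notation:** The symbols $./$ and $.*$ denote entrywise division and multiplication. Inequalities between vectors and square roots of vectors are also entrywise. The vector of ones is $e$, the unit vectors are $e_b$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Mathematical Formulation

The $B\ge4$ pixel centers form a square grid of spacing $h$, with convex hull $\Omega$. Each grid cell is cut into two right triangles, all diagonals being parallel. Let $\varphi_b$ be the piecewise linear nodal functions and put $\Lambda=\sum_b\lambda_b\varphi_b$.

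The detection matrix $P\ge0$ has unit column sums and no zero row. The counts satisfy $n\ge0$, $n\ne0$. From now on, sums and maxima over $t$ run over the detectors with $n_t>0$. For $\alpha,\beta>0$ we minimize

$$L(\lambda)=R(\lambda)+\sum_b\lambda_b-\sum_tn_t\log(P\lambda)_t,\qquad R(\lambda)=\alpha\int_\Omega\sqrt{|\nabla\Lambda|^2+\beta}\,d\Omega$$

over the set $\mathcal S$ of those $\lambda\ge0$ at which $L$ is finite. Put

$$C(\lambda)_{ij}=\alpha\int_\Omega\frac{\nabla\varphi_i\cdot\nabla\varphi_j}{\sqrt{|\nabla\Lambda|^2+\beta}}\,d\Omega,\qquad w(\lambda)_b=\sum_t\frac{n_tP_{tb}}{(P\lambda)_t}.$$

Then $\nabla R(\lambda)=C(\lambda)\lambda$ and $\nabla L=\nabla R+e-w$. The matrix $C=C(\lambda)$ is bounded uniformly in $\lambda$, and

$$\langle u,Cv\rangle=\sum_{i<j}c_{ij}(u_i-u_j)(v_i-v_j),\tag{1}$$

where $c_{ij}=c_{ji}$ is positive for horizontal or vertical neighbors and zero otherwise. Concavity of the square root gives the usual lagged diffusivity bound [4]

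$$R(\lambda+u)\le R(\lambda)+\langle u,C\lambda\rangle+\tfrac12\langle u,Cu\rangle,\qquad u\in\mathbf R^B.\tag{2}$$

For an interior pixel, $|\nabla\varphi_b|$ equals $\sqrt2/h$ on two triangles and $1/h$ on four. Boundary pixels have only some of these triangles. Hence on all of $\mathbf R^B$

$$|\partial_bR|\le\alpha\int_\Omega|\nabla\varphi_b|\,d\Omega\le\kappa:=(2+\sqrt2)\alpha h.\tag{3}$$

## 3 An EM Algorithm with an Explicit Step

For $x>0$ put $A(x)=C(x)+\mathrm{diag}(1./x)$. This matrix is positive definite and irreducible, with non-positive off-diagonal entries. Its inverse therefore has positive entries [7, Lemma 5.1].

**Algorithm**

(i) Choose $\lambda^{(0)}>0$.

(ii) With $x=\lambda^{(k)}$, compute $y=A(x)^{-1}w(x)$ and $d=y-x$.

(iii) Choose $\theta_k\in[0,1]$, put $\lambda^{(k+1)}=x+\theta_kd$, and return to (ii).

Since $w(x)\ge0$ and $w(x)\neq0$, the vector $y$ and all iterates are positive. The theorem of [7] takes $\theta_k$ to minimize $L(x+\theta d)$ on $[0,1]$. We propose instead

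$$\theta_k=\begin{cases}1,& s\,\|w(x)\|_\infty\le2,\\[2pt] 2/(2+s),&\text{otherwise},\end{cases}\qquad s=\max\Big(0,\ \max_t\frac{(Pd)_t}{(Px)_t}\Big).\tag{4}$$

This rule needs no value of $L$. It also needs no additional projection, since $P\lambda^{(k+1)}=Px+\theta_kPd$.

## 4 A Periodic Orbit for Unit Steps

The mechanism is an overshoot. A faint pixel with a very large value of $w$ lifts a whole surrounding square in one step, so that the square briefly carries a large mass. We place many copies of the square in the image, one for each phase of this process. The copy at its peak suppresses detector contributions elsewhere and thereby prepares the other copies for their own peaks.

We first describe one copy. Let $m$ be a large integer, $N=2^{4m}$, $\nu=N^{5/2}$, and $Q=\{i\in\mathbf Z^2;\ \|i\|_\infty<N\}$, with center $0$. Let $\Delta$ be the Dirichlet five-point matrix on $Q$, with diagonal entries $4$ and entries $-1$ between neighbors. Asymptotic symbols refer to $m\to\infty$ and are uniform in all indices. The letter $c$ denotes positive absolute constants.

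**Lemma 4.1** *There are an integer $K$ with $2\le K=O(m^4)$ and positive $K$-periodic sequences $x(l)\in\mathbf R^Q$ and $u(l),v(l)\in\mathbf R$ with the following properties, where $\omega(l)=\nu/(x_0(l)+u(l)+v(l))$.*

(a) *The entries of $x(l+1)./x(l)+\Delta x(l+1)-\omega(l)e_0$ equal $\frac14+o(1)$ for $l\equiv0\pmod K$. For other $l$ they lie within $o(1)$ of $[\frac12,3]$.*

(b) *The numbers $u(l+1)/u(l)-N^{-3/2}\omega(l)$ and $v(l+1)/v(l)-N^{-11/4}\omega(l)$ lie within $o(1)$ of $[\frac12,2]$.*

(c) *We have $u\le16\nu$, $v\le N^{5/4}$ and $\|x(0)\|_1\ge cN^{9/2}/m$. For $l\not\equiv0$ we have $\|x(l)\|_\infty=O(N^2)$.*

(d) *For each $i\in Q$, $\prod_{l=0}^{K-1}(\frac12+x_i(l))<1$.*

**Proof.** *A profile.* Put $\tau=\Delta^{-1}e$ and $G=\Delta^{-1}e_0$. Comparison with $(N^2-i_1^2-i_2^2)/4$ and $(N^2-i_1^2)/2$ gives $\tau_0\ge N^2/4$ and $\tau\le N^2/2$. The maximum principle gives $0<G\le G_0$. The normalized sine eigenvectors of $\Delta$ are bounded by $1/N$, and their eigenvalues are at least $(j^2+k^2)/N^2$ for $1\le j,k<2N$. Hence $G_0\le\sum_{j,k}(j^2+k^2)^{-1}=O(m)$.

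Let $\phi=\tau-(\tau_0/G_0)G$. Then $\phi_0=0$ and $\Delta\phi=1$ away from the center, so $\frac14\le\phi_i\le N^2/2$ for $i\ne0$. The sum of $\phi$ over the neighbors of the center is

$$\sigma=-(\Delta\phi)_0=\tau_0/G_0-1,\qquad cN^2/m\le\sigma\le2N^2.$$

*Definition of the sequences.* Put $v(l)=2^{\min(|l|,5m)}$. Let $\bar\omega(l)$ be defined like $\omega(l)$, but with $u(l)$ omitted when $|l|\le5m$. Start from $x(-1)=\phi+\frac14e_0$.

For $l\le-2$ put $x(l)=2^{l+1}\phi+t_le_0$, where $t_{-1}=\frac14$ and

$$t_{l+1}=t_l\big(2-4t_{l+1}+2^{l+2}\sigma+\bar\omega(l)\big).\tag{5}$$

Given $0<t_{l+1}\le\frac14$, the right side increases from $0$ to $\infty$ as a function of $t_l$. Thus $t_l$ is uniquely determined. The bracket lies in $[1,N^3]$, and for $l=-2$ it exceeds $\sigma$. So $t_l\le1/\sigma$ for all $l\le-2$.

For $l\ge-1$ define $x(l+1)$ by

$$\big(\Delta+\mathrm{diag}(1./x(l))\big)x(l+1)=a_le+\bar\omega(l)e_0.\tag{6}$$

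Here $a_0=\frac14$, $a_l=2$ for the other $l<l_1$, and $a_l=\frac12$ for $l\ge l_1$. The integer $l_1>5m$ is chosen below.

For $|l|\le5m$, these rules determine $x(l)$ and $\bar\omega(l)$ without reference to $u$ or $l_1$. On this range define $u$ by

$$u(5m)=\nu^{-2},\qquad u(l+1)=\big(1+N^{-3/2}\bar\omega(l)\big)u(l)\quad(-5m\le l<5m).$$

Since $\bar\omega\le\nu$, we have $2^{-O(m^2)}\le u(l)\le\nu^{-2}$ there. As $v\ge1$, it follows that $0\le\bar\omega-\omega\le1/\nu$. For $j\ge1$ put

$$u(\pm(5m+j))=\min\big(16\nu,\ 2^ju(\pm5m)\big).$$

Choose $l_1=O(m^2)$ such that $u(l)=16\nu$ for $|l|\ge l_1$. Now (5) and (6) determine $x(l)$ for $|l|\le l_2:=l_1+20m$.

For $-l_2\le l<l_2$, properties (a) and (b) follow directly. With $\bar\omega$ in place of $\omega$, the vector in (a) equals $a_le$ for $l\ge-1$. For $l\le-2$ its central entry is $2$, and its other entries are $2+2^{l+2}$ or $2+2^{l+2}-t_{l+1}$. For (b), note that $N^{-11/4}\omega\le N^{-1/4}$ always and that $N^{-3/2}\omega(l)\le N^{-1/4}$ for $|l|\ge5m$. The remaining steps of $u$ are covered by its recursion.

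*Size estimates.* The matrix in (6) has a non-negative inverse. If $x(l)\ge Y\phi$, it maps $\phi$ to a vector not exceeding $(1+1/Y)e$, and so

$$x(l+1)\ge\frac{a_lY}{1+Y}\,\phi.$$

Therefore $x(0)\ge\phi$, and $x(l)\ge\phi/8$ for $1\le l\le l_1$. The central row of (6) now gives

$$\big(4+1/x_0(l)\big)x_0(l+1)\ge\bar\omega(l)+\sigma/8,\qquad-1\le l<l_1.$$

By induction, $x_0(l)\ge\sigma/64\ge\frac14$ for $0\le l\le l_1$. Since $\bar\omega(-1)=4\nu/9$, we also get $x_0(0)\ge\nu/18$. Pairing (6) for $l=-1$ with $\phi$ yields

$$2\sum_{i\ne0}x_i(0)=\sigma x_0(0)+2\sum_i\phi_i\ge cN^{9/2}/m.$$

In the other direction, (6) implies $x(l+1)\le a_l\tau+\bar\omega(l)G$. Thus $x(0)\le N^3$. For $0\le l<l_1$ we have $\bar\omega(l)\le64\nu/\sigma=O(mN^{1/2})$, so $x(l+1)=O(N^2)$. For $l\ge l_1$ the right side of (6) is at most $\frac9{16}e$. Comparison with multiples of $\tau$ gives $x(l_1+j)\le(\frac9{16})^j\tau$ for $j\ge1$.

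It follows that the entries of $x(\pm l_2)$ are $o(1)$. They are also at least $2^{-O(m^3)}$. For $x(-l_2)$ this follows from (5) and the lower bound on $\phi$. For $x(l_2)$ it follows from $x_i(l+1)\ge\min(1,x_i(l))/20$, a consequence of (6).

*Closing the cycle.* Join $x(l_2)$ to $x(-l_2)$ by entrywise geometric interpolation in $m^4$ steps, keeping $u=16\nu$ and $v=N^{5/4}$. Extend periodically with $K=2l_2+m^4$. During the added steps $x=o(1)$, consecutive ratios are $1+o(1)$, and $\omega\le\frac1{16}$. Hence (a), (b) and (c) hold throughout. The product in (d) is at most $(3/4)^{m^4}(2N^3)^{2l_2}$, which is less than one for large $m$. ∎

Next we produce detectors with a prescribed backprojection $w$. Let $S$ be a permutation matrix with $S^K=I$, and fix $\lambda>0$. For $p\ge0$, $p\neq0$, put

$$\Phi(p)=\sum_{k=0}^{K-1}\frac{S^kp}{\langle S^kp,\lambda\rangle}.\tag{7}$$

This is the contribution to $w(\lambda)$ of $K$ detectors with rows $S^kp$ and unit counts.

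**Lemma 4.2** *Let $K\ge2$, and let $D$ be a nonempty set of pixels whose images under $I,S,\dots,S^{K-1}$ are disjoint. Put $X=\sum_{b\in D}\lambda_b$, and define $\eta>0$ by $\eta^2X=\sum_{b\notin D}\lambda_b$. Assume $K\eta\le10^{-3}$. If $\gamma_b\in[\frac15,\frac3{10}]$ on $D$ and $\gamma_b\in[\frac25,4]$ off $D$, then $\gamma$ is a combination, with positive coefficients, of $B$ linearly independent vectors $\Phi(p_b)$.*

**Proof.** For $b\in D$ take $\Psi_b=p_b=\sum_kS^ke_b$. This is a positive multiple of $\Phi(p_b)$. Let $f$ be the indicator vector of the complement of $D$. For $b\notin D$ take

$$p_b=e_b+\frac{\lambda_b}{\eta X}f,\qquad\Psi_b=(1+\eta)\lambda_b\Phi(p_b).$$

Then $\langle p_b,\lambda\rangle=(1+\eta)\lambda_b$. For $1\le k<K$ the vector $S^kf$ equals one on $D$, so $\langle S^kp_b,\lambda\rangle\ge\lambda_b/\eta$. Hence

$$e_b\le\Psi_b\le p_b+\eta(1+\eta)\sum_{k=1}^{K-1}S^kp_b.$$

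Since $\sum_{b\notin D}p_b=(1+\eta)f$, we obtain $\sum_{b\notin D}(\Psi_b-e_b)\le4K\eta\,e$.

The matrix with columns $\Psi_b$ is therefore $F+E$ with $\|E\|_\infty\le4K\eta$, where $F$ has columns $p_b$ for $b\in D$ and $e_b$ otherwise. The map $F^{-1}$ subtracts the entry at each $b\in D$ from the other entries of its orbit. Thus $\|F^{-1}\|_\infty\le2$, and $F^{-1}\gamma$ has entries in $[\frac1{10},4]$. As $\|F^{-1}E\|_\infty\le0.008$, the matrix $F+E$ is invertible and

$$\|(F+E)^{-1}\gamma-F^{-1}\gamma\|_\infty\le4\cdot\frac{0.008}{0.992}<\frac1{10}.$$

So $(F+E)^{-1}\gamma>0$. ∎

**Theorem 4.1** *Fix $h>0$. There are a square grid, an integer $K\ge2$ and a number $\alpha_0$ with the following property. For every $\alpha\ge\alpha_0$ there are $\beta>0$, a detection matrix $P$, positive integer counts $n$ and an image $\lambda^{(0)}>0$ for which the iterates with $\theta_k\equiv1$ have least period $K$.*

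**Proof.** Take the sequences of Lemma 4.1. Call a pixel outside $Q$ with a horizontal or vertical neighbor in $Q$ a collar pixel. A collar pixel $j$ has exactly one such neighbor $i$. By (d) there is $\zeta_j\in(\frac12,1)$ with $\prod_l(\zeta_j+x_i(l))=1$. Hence the recursion

$$\xi_j(l+1)=\big(\zeta_j+x_i(l+1)\big)\xi_j(l)$$

has a positive $K$-periodic solution.

A block is a rectangle of pixels containing $Q$, its collar, and two further disjoint sets $U,V$ of $J$ pixels each. None of these sets meets the two outer layers of the block. Place $K$ disjoint translates of the block, indexed by $l\in\mathbf Z/K\mathbf Z$, in the interior of a square grid. In block $l$ give $\lambda$ the values

$$x(l)\text{ on }Q,\qquad\varepsilon\xi_j(l)\text{ on the collar},\qquad\frac{N^{3/2}u(l)}J\text{ on }U,\qquad\frac{N^{11/4}v(l)}J\text{ on }V.$$

At all other pixels put $\lambda_b=\varepsilon$. Let $S$ move the contents of block $l+1$ to block $l$ and fix the pixels outside the blocks. Take $\beta=\alpha^2$ and put

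$$W=A(\lambda)S\lambda=S\lambda./\lambda+C(\lambda)S\lambda.$$

The vector $C(S^k\lambda)S^{k+1}\lambda$ vanishes outside the blocks and on their outermost layers. Elsewhere it is given by a translation invariant formula involving only one block. Consequently

$$A(S^k\lambda)S^{k+1}\lambda=S^kW\quad\text{for all }k.\tag{8}$$

Let $q$ be supported in block $0$, with value $1$ at the center of $Q$, $N^{-3/2}$ on $U$, $N^{-11/4}$ on $V$, and zero elsewhere. In block $l$, the vector $\nu\Phi(q)$ is $\omega(l)$ times the translate of $q$. Put $\gamma=W-\nu\Phi(q)$.

For fixed $m$, choose $J$ large and fix the grid. Then choose $\varepsilon$ small, and finally $\alpha$ large. As $\alpha\to\infty$, the interior rows of $C(\lambda)$ tend to the five-point stencil with entries $4$ and $-1$. Up to errors as small as we please, the entries of $\gamma$ are therefore

- those of Lemma 4.1(a) on the copies of $Q$,
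- those of Lemma 4.1(b) on the copies of $U$ and $V$,
- $\zeta_j$ on the collars, and $1$ elsewhere.

Let $D$ be the copy of $Q$ in block $0$. By (c), for small $\varepsilon$ the mass of $\lambda$ off $D$ is $O(KN^4)$. So $\eta^2=O(m^5N^{-1/2})$ and $K\eta=O(m^{13/2}2^{-m})$. Fix $m$ so large that Lemma 4.2 applies. Then $W=\gamma+\nu\Phi(q)$ is a positive combination of vectors $\Phi(p)$ that span $\mathbf R^B$.

By Theorem A.1 there is $\mu>0$ such that $\mu W$ is a combination of vectors $\Phi(p)$ with positive integer coefficients, every $e_b$ occurring among the $p$. For each term take $K$ detectors with rows $S^kp$ and with the coefficient as their count. Multiplying a row by a positive number does not change $w$. We may thus shrink all rows and then enlarge, for each $b$, one row proportional to $e_b$ until column $b$ has sum one. For the resulting $P$ and $n$,

$$w(\mu S^k\lambda)=S^kW.$$

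Finally replace $\beta$ by $\mu^2\alpha^2$. The new matrix $A(\mu z)$ is $\mu^{-1}$ times the old matrix $A(z)$. By (8), the sequence $\lambda^{(k)}=\mu S^k\lambda$ satisfies $A(\lambda^{(k)})\lambda^{(k+1)}=w(\lambda^{(k)})$. Its least period is $K$, since a single block carries most of the mass. ∎

## Conclusions

The line search of [7] cannot simply be omitted for general detection matrices. The next section shows that formula (4) can always replace it, and that no safeguard is needed when $\kappa<1$. The TV weights $\alpha=0.05$ and $\alpha=0.2$ used in [7] satisfy this condition for every $h\le1$. Our example needs a very large grid and a nearly quadratic penalty. We do not determine the best threshold for $\kappa$, or whether cycles occur for the matrix of an actual scanner.

## 5 Proof of Convergence

We start with a quantitative form of [7, Theorem 5.1].

**Theorem 5.1** *The sublevel sets of $L$ in $\mathcal S$ are compact and convex, and $L$ is strongly convex on each of them. In particular, $L$ has a unique minimizer $\lambda^*$.*

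**Proof.** The function $L$ is convex. Since $(P\lambda)_t\le\|\lambda\|_1$, it tends to infinity as $\|\lambda\|\to\infty$. On bounded sets it tends to infinity if $(P\lambda)_t\to0$ for some $t$ with $n_t>0$. This gives compactness. As $\beta>0$, the Hessian form of $R$ vanishes only on multiples of $e$. The Hessian form of the likelihood term is non-negative, and it is positive at $e$. Thus $\nabla^2L$ is positive definite, uniformly on compact subsets of $\mathcal S$. ∎

Now consider one step from $x>0$. Write $C,A,w$ for their values at $x$, and put

$$y=A^{-1}w,\qquad d=y-x,\qquad r=y./x,\qquad s_t=\frac{(Pd)_t}{(Px)_t}>-1,\qquad\chi=\sum_b\frac{d_b^2}{x_b}.$$

Since $Ax=Cx+e$ and $Ce=0$,

$$g:=\nabla L(x)=-Ad=-Cd-d./x,\qquad\sum_br_b=\|w\|_1.\tag{9}$$

Expanding (1) edge by edge gives the ground state identity: for $v>0$ and any $u$,

$$\langle u,Cu\rangle=\sum_b\frac{(Cv)_b}{v_b}u_b^2+\sum_{i<j}c_{ij}v_iv_j\Big(\frac{u_i}{v_i}-\frac{u_j}{v_j}\Big)^2.\tag{10}$$

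We use it first with $v=y$ and later with $v=x$.

**Lemma 5.1** *For all $\alpha,\beta>0$,*

$$\sum_tn_t\frac{s_t^2}{1+s_t}\le\langle d,Ad\rangle,\qquad\sum_tn_ts_t^2\le\|w\|_\infty\,\chi.$$

**Proof.** The equation $Ay=w$ says that $(Cy)_b/y_b+1/x_b=w_b/y_b$. By (10) and the Cauchy–Schwarz inequality,

$$\langle d,Ad\rangle\ge\sum_b\frac{w_bd_b^2}{y_b}=\sum_t\frac{n_t}{(Px)_t}\sum_bP_{tb}\frac{d_b^2}{y_b}\ge\sum_t\frac{n_t(Pd)_t^2}{(Px)_t(Py)_t}.$$

This is the first inequality. The same use of Cauchy–Schwarz with $x$ in place of $y$ gives $\sum_tn_ts_t^2\le\sum_bw_bd_b^2/x_b$, and hence the second. ∎

**Theorem 5.2** *The step $\theta$ given by (4) satisfies $\theta\ge1/\max(1,\|w\|_1)$ and*

$$L(x+\theta d)\le L(x)-\tfrac16\theta^2\chi.$$

**Proof.** Each $1+s_t$ is a weighted mean of the $r_b$. By (9), $1+s\le\max(1,\|w\|_1)$. Since $\theta\ge1/(1+s)$, the first claim follows.

Put $\psi(z)=z-\log(1+z)$. From (2), (9), the equality $\langle d,Cd\rangle=\langle d,Ad\rangle-\chi$ and Lemma 5.1,

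$$\begin{aligned}L(x+\theta d)-L(x)&\le-\theta\langle d,Ad\rangle+\frac{\theta^2}2\langle d,Cd\rangle+\sum_tn_t\psi(\theta s_t)\\&\le-\frac{\theta^2}2\chi+\sum_tn_t\Big[\psi(\theta s_t)-\Big(\theta-\frac{\theta^2}2\Big)\frac{s_t^2}{1+s_t}\Big].\end{aligned}$$

If $s_t\le0$, then $\psi(\theta s_t)\le\theta^2s_t^2/(2(1+s_t))$. The bracket is then non-positive because $\theta\le1$.

If $s_t>0$, then $\psi(\theta s_t)\le\theta^2s_t^2/2$, and the bracket is at most

$$\frac{\theta s_t^2}{2(1+s_t)}\big(\theta(2+s_t)-2\big).$$

This is non-positive for $\theta=2/(2+s)$, which settles the second case of (4).

For $\theta=1$ the bracket, as a function of $s_t$, vanishes at zero and has derivative $s_t^2/(2(1+s_t)^2)$. For $s_t>0$ it is therefore at most $s_t^3/6$. By Lemma 5.1 the whole sum is at most $s\|w\|_\infty\chi/6$. In the first case of (4) this is at most $\chi/3$, and the claim follows. ∎

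**Theorem 5.3** *If $\kappa<1$, then for every $\beta>0$*

$$L(y)\le L(x)-(1-\kappa)\sum_b\big(\sqrt{y_b}-\sqrt{x_b}\big)^2.$$

**Proof.** Put $p=Cx$, so that $|p_b|\le\kappa$ by (3). Put also

$$u=x.*(\sqrt r-e),\qquad q_b=(\sqrt{y_b}-\sqrt{x_b})^2,\qquad\mathcal E=\sum_{i<j}c_{ij}x_ix_j(\sqrt{r_i}-\sqrt{r_j})^2.$$

Then $d=2u+q$, and (10) with $v=x$ gives $\langle u,Cu\rangle=\langle p,q\rangle+\mathcal E$. Apply (2) to the increment $2u$ and (3) to the remaining increment $q$. This gives

$$R(y)-R(x)\le2\langle p,u\rangle+2\langle u,Cu\rangle+\kappa\sum_bq_b=\langle p,d\rangle+\sum_b(p_b+\kappa)q_b+2\mathcal E.\tag{11}$$

Multiplying row $b$ of $Ay=w$ by $x_b$ gives

$$x_bw_b=(1+p_b)y_b+\sum_jc_{bj}x_bx_j(r_b-r_j).$$

We use Jensen's inequality, as in the usual EM argument, and then the elementary bound $(a-a')(\log a-\log a')\ge4(\sqrt a-\sqrt{a'})^2$:

$$\sum_tn_t\log\frac{(Py)_t}{(Px)_t}\ge\sum_bx_bw_b\log r_b\ge\sum_b(1+p_b)y_b\log r_b+4\mathcal E.\tag{12}$$

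Together, (11) and (12) yield

$$L(y)-L(x)\le-\sum_b(1+p_b)(y_b\log r_b-d_b)+\sum_b(p_b+\kappa)q_b.$$

Finally, $\log r_b\ge2(1-r_b^{-1/2})$ implies $y_b\log r_b-d_b\ge q_b$. Since $1+p_b>0$, the theorem follows. ∎

**Lemma 5.2** *Put $\Gamma(x)=\sum_bx_b(\partial_bL(x))^2$. For each sublevel set of $L$ there is a constant $M$ such that, at its positive points,*

$$\|d\|^2\le M\chi,\qquad\chi\le\Gamma(x)\le M\chi.$$

*Moreover, there is $\delta>0$ such that (4) gives $\theta=1$ whenever $x>0$ and $L(x)\le L(\lambda^*)+\delta$.*

**Proof.** Clearly $\|d\|^2\le\|x\|_\infty\chi$. By (9),

$$\Gamma\le2\chi+2\|x\|_\infty\|Cd\|^2,\qquad\chi\le\langle d,Ad\rangle=-\langle g,d\rangle\le\sqrt{\Gamma\chi}.$$

This proves the inequalities. If $L(x)\to L(\lambda^*)$, then $x\to\lambda^*$ and $\Gamma(x)\to\Gamma(\lambda^*)=0$. Hence $d\to0$ and $s\to0$, while $w$ stays bounded. ∎

Strict complementarity means that $\partial_bL(\lambda^*)>0$ whenever $\lambda_b^*=0$. It holds in particular if $\lambda^*>0$. We can now prove the main result.

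**Theorem 5.4** *Let $\alpha,\beta>0$ and $\lambda^{(0)}>0$. Assume one of the following.*

(a) *The steps $\theta_k$ are given by (4).*

(b) *All $\theta_k=1$, and $(2+\sqrt2)\alpha h<1$.*

(c) *All $\theta_k=1$, and $L(\lambda^{(0)})\le L(\lambda^*)+\delta$ with $\delta$ from Lemma 5.2.*

(d) *The steps $\theta_k$ are given by exact line search on $[0,1]$.*

*Then $\epsilon_k=L(\lambda^{(k)})-L(\lambda^*)$ is non-increasing, and*

$$\epsilon_k=O(k^{-2}),\qquad\|\lambda^{(k)}-\lambda^*\|=O(k^{-1}),$$

*with constants depending on the problem and on $\lambda^{(0)}$. Under strict complementarity both errors decay geometrically. Otherwise $\sum_k\sqrt{\epsilon_k}=\infty$, so $\epsilon_k$ is not $O(k^{-a})$ for any $a>2$. In case (a), $\theta_k=1$ for all large $k$.*

**Proof.** Below, $c$ and $M$ denote positive constants independent of $k$, and $x,d,g,C$ refer to step $k$.

*Descent.* We claim that

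$$\epsilon_{k+1}\le\epsilon_k-c\chi_k.\tag{13}$$

The vector $w$ is bounded on the initial sublevel set. In case (a), the claim therefore follows from Theorem 5.2. Case (d) follows too, because the line search does at least as well as (4). Case (c) is a special case of (a), by Lemma 5.2 and induction. In case (b), use Theorem 5.3, the equality

$$(\sqrt{y_b}-\sqrt{x_b})^2=\frac{d_b^2}{x_b(1+\sqrt{r_b})^2},$$

and the bound $r_b\le\|w\|_1$ from (9).

*Convergence.* By (13), $\chi_k\to0$. Lemma 5.2 gives $d\to0$ and $\Gamma(\lambda^{(k)})\to0$. Any limit point $\bar\lambda$ thus satisfies $\partial_bL(\bar\lambda)=0$ whenever $\bar\lambda_b>0$. By strict convexity there is at most one such point with a given support. A bounded sequence whose increments tend to zero and which has finitely many limit points converges ([11]; see [7, Theorem A.1]). So $\lambda^{(k)}\to\bar\lambda$.

Suppose that $\bar\lambda_b=0$ and $\partial_bL(\bar\lambda)<0$. By (9),

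$$d_b/x_b=-g_b-(Cd)_b,\tag{14}$$

which is positive for large $k$. The positive sequence $\lambda_b^{(k)}$ is then eventually non-decreasing and cannot tend to zero. This contradiction shows that $\bar\lambda$ satisfies the optimality conditions, so $\bar\lambda=\lambda^*$. In case (a), Lemma 5.2 now gives $\theta_k=1$ for large $k$.

*Upper bounds.* Strong convexity gives $\|x-\lambda^*\|^2\le M\epsilon_k$. By convexity and Cauchy–Schwarz,

$$\epsilon_k^2\le\langle g,x-\lambda^*\rangle^2\le\Gamma(x)\sum_b\frac{(x_b-\lambda_b^*)^2}{x_b}\le M\chi_k\Big(\epsilon_k+\sum_{\lambda_b^*=0}x_b\Big).\tag{15}$$

Here we used that $x_b$ stays bounded away from zero if $\lambda_b^*>0$. The last sum is at most $M\sqrt{\epsilon_k}$. Thus (13) gives $\epsilon_{k+1}\le\epsilon_k-c\epsilon_k^{3/2}$. As long as the errors are nonzero, this implies $\epsilon_{k+1}^{-1/2}\ge\epsilon_k^{-1/2}+c/2$. Both stated rates follow.

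Under strict complementarity, the last sum in (15) is at most $M\langle\nabla L(\lambda^*),x-\lambda^*\rangle\le M\epsilon_k$. Then $\chi_k\ge c\epsilon_k$, and (13) gives geometric decay.

*Lower bound.* If strict complementarity fails, choose $b$ with $\lambda_b^*=\partial_bL(\lambda^*)=0$. Then $|g_b|\le M\|x-\lambda^*\|$. Also $\|d\|^2\le M\epsilon_k$, by (13) and Lemma 5.2. So (14) gives

$$\big|\lambda_b^{(k+1)}/\lambda_b^{(k)}-1\big|\le M\sqrt{\epsilon_k}.$$

If $\sum_k\sqrt{\epsilon_k}$ were finite, the product of these positive ratios would have a positive limit. This contradicts $\lambda_b^{(k)}\to0$. ∎

## A A Result on Integer Counts

This appendix supplies the rounding step in the proof of Theorem 4.1. The map $\Phi$ is the one in (7).

**Theorem A.1** *Let $W=\sum_jc_j\Phi(p_j)$ be a finite sum in which all $c_j>0$ and the $\Phi(p_j)$ span $\mathbf R^B$. Then some positive multiple of $W$ is a finite combination of vectors $\Phi(p)$ with positive integer coefficients, in which every $p=e_b$ occurs.*

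**Proof.** Since $\langle\Phi(p),\lambda\rangle=K$, the derivative of $\Phi$ at any $p>0$ has its range in $\lambda^\perp$. These ranges together span $\lambda^\perp$. Indeed, let $z\in\lambda^\perp$ be orthogonal to all of them. Then $\langle z,\Phi(p)\rangle$ equals a constant $a$ for $p>0$, and by continuity also for $p=p_j$. So $z-(a/K)\lambda$ is orthogonal to every $\Phi(p_j)$ and must vanish. This forces $z=0$.

We can therefore choose finitely many $q_i>0$ whose derivative ranges span $\lambda^\perp$. Put $Z=\sum_i\Phi(q_i)$. By the implicit function theorem there is $\rho>0$ such that every $Z+z$ with $z\in\lambda^\perp$ and $\|z\|\le\rho$ has the form $\sum_i\Phi(q_i')$ with $q_i'>0$.

Fix an integer $M\ge\rho^{-1}\sum_j\|\Phi(p_j)\|$, and choose real numbers $a_j$ with

$$MZ+\sum_b\Phi(e_b)=\sum_ja_j\Phi(p_j).$$

Take $\mu>0$ such that all the numbers $\mu c_j-a_j$ are at least one and their sum is an integer. Round them up or down to positive integers $n_j$ with the same sum. The remainder

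$$z=\sum_j(\mu c_j-a_j-n_j)\Phi(p_j)$$

lies in $\lambda^\perp$ and has norm at most $M\rho$. Writing $Z+z/M=\sum_i\Phi(q_i')$, we obtain

$$\mu W=\sum_jn_j\Phi(p_j)+M\sum_i\Phi(q_i')+\sum_b\Phi(e_b).\qquad∎$$
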